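# The History Distribution of the Minority Game with Many Strategies and Random Histories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the history distribution of the minority game in the limit of many strategies. Scores start at zero and follow the original sign rule, agents always use a best strategy, and the $P$ histories are drawn at random. The numbers $N$ of agents and $s$ of strategies per agent tend to infinity, with $\alpha=P/N$ proportional to $\ln s$. We prove that, for times of order $P$, the history distribution obeys a closed master equation with explicit rates, whose solution relaxes to an explicit law. The equation closes because the virtual points contain only $o(P)$ information about the strategies that were dealt. When $\alpha/\ln s$ is below an absolute constant, the same law gives the long-time average even if time tends to infinity before $s$ does, after $N\to\infty$.

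## 1. Introduction

In the minority game of Challet and Zhang [1], an odd number $N$ of agents repeatedly pick one of two sides, and the less crowded side wins. Each agent owns $s$ random strategies, which prescribe a side for each of $P$ histories. A strategy gains a virtual point whenever it prescribes the winning side, and an agent activates whichever of his strategies has most points. We draw the history at random at each step, as proposed by Cavagna [2]. Ref. [3] compares this with histories made of past outcomes.

Simulations show an efficient phase at small $\alpha=P/N$ and an inefficient phase at large $\alpha$ [4]. For payoffs linear in the attendance, the inefficient phase has been treated by replicas [5] and generating functionals [6]. Shayeghi and Coolen [7] extended the latter method to every $s$, and the transition point grows roughly like $s/2$ [5,7]. These stationary solutions do not cover the efficient phase. There one has the approximate crowd theory of Johnson, Hart and Hui [8], and descriptions of very crowded games as walks on a de Bruijn graph [9].

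D'Hulst and Rodgers [10] approached the efficient phase through the history distribution $D(x)$, the fraction of histories for which one side has won $x$ more times than the other. They wrote a master equation for $D$ in terms of the probability $p^+(x)$ that $x$ increases, but $p^+$ had to be measured. They also identified the obstacle to computing it. The ranking of the strategies is produced by the strategies the agents hold, so an agent's strategies are not independent draws from that ranking.

The aim of this paper is to overcome this obstacle for large $s$ and to compute $p^+$ and $D$. The relevant scale is $\alpha\propto\ln s$. On this scale $D$ ranges from the two-point law of [10] to arbitrarily broad laws.

Three mechanisms enter the proof.

* Reaching the top of the ranking uses up all the freedom in choosing among $s$ strategies, as in the random energy model [11].
* A strategy at the top soon falls back.
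* The random order of the histories turns this turnover into true randomness of the outcomes.

We combine them in an entropy argument in the spirit of Yau [12]. Mutual information controls the effect of adaptation, as in Russo and Zou [13].

## 2. The history distribution

Each of the $Ns$ strategies $a$ has independent uniform entries $a^h=\pm1$, $h=1,\dots,P$. The whole array is denoted $\mathbf a$. Strategies are distinguished by their labels, even if their entries coincide. Operations on vectors act coordinatewise, and
$$\langle f\rangle=\frac1P\sum_hf^h,\qquad \|f\|^2=\langle f^2\rangle .$$
For a set $J$ of strategies, put $q_J=|J|/N$ and $X_J=N^{-1/2}\sum_{a\in J}a$.

Let $u_t^h$ be the number of wins of side $+1$ minus that of side $-1$ for history $h$, with $u_0=0$. Each agent activates a strategy maximizing $\langle au_t\rangle$. Ties are broken by coins, or by any rule that does not see the present or future histories. Let $J_t$ be the set of active strategies and $S_t=\operatorname{sign}X_{J_t}$. With independent uniform histories $h_t$,
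$$u_{t+1}^h=u_t^h-S_t^h\,1\{h=h_t\}.$$
The $\sigma$-field $\mathcal F_t$ contains $\mathbf a$, all the coins, and $h_0,\dots,h_{t-1}$. The history distribution is $D_t(x)=\langle1\{|u_t|=x\}\rangle$.

Let $\Phi$ be the standard normal distribution function and $\rho=2\Phi-1$. For $\theta>0$, consider
$$\partial_\tau D(x)=-D(x)+p^+(x-1)D(x-1)+\big(1-p^+(x+1)\big)D(x+1),\tag{1}$$
$$p^+(0)=1,\qquad p^+(x)=\Phi(-\theta x/K)\quad(x\ge1),\qquad K^2=\sum_xx^2D(x),\tag{2}$$
with $D(-1)=0$ and $D(\cdot,0)=\delta_0$. The derivative of $p^+(x)$ with respect to $K^2$ is bounded uniformly in $x$ and $K$. So the equation is locally Lipschitz in the norm $\sum(1+x^2)|D(x)|$, and its solution is unique.

**Theorem 1.** *Let $N,s\to\infty$ with $2\ln s/\alpha\to\theta^2\in(0,\infty)$. Fix $\tau>0$ and let $t=\lfloor\tau P\rfloor$.*

*(a) The mutual information $I(u_t;\mathbf a)$ is $o(P)$.*

*(b) $D_t$ converges in probability to the solution $D(\cdot,\tau)$ of (1)–(2).*

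*(c) Among the histories with $|u_t^h|=x$, the empirical law of $X_{J_t}^h\operatorname{sign}u_t^h$ (of $X^h_{J_t}$ if $x=0$) converges in probability to the normal law with mean $\theta x/K(\tau)$ and variance 1. Also $\|X_{J_t}\|^2\to1+\theta^2$ in probability.*

The last statement says that the attendance has mean square deviation $\frac N4(1+\theta^2+o(1))$ from $N/2$.

For $b>0$, define a probability law $\pi_b$ by
$$\pi_b(x)=2\pi_b(0)\prod_{i=1}^x\frac{\Phi(-b(i-1))}{\Phi(bi)}\qquad(x\ge1).$$

**Theorem 2.** *For each $\theta>0$, the equation $b^2\sum_xx^2\pi_b(x)=\theta^2$ has a largest root $b$. The solution of (1)–(2) tends to $\pi_b$ as $\tau\to\infty$.*

**Theorem 3.** *There is an absolute constant $\theta_0$ with the following property. Let $\theta\ge\theta_0$, let $b$ be as in Theorem 2, and let $P/N\to2\ln s/\theta^2$ as $N\to\infty$. Then*
$$\lim_{s\to\infty}\limsup_{T\to\infty}\limsup_{N\to\infty}\frac1{TP}\sum_{t<TP}\mathbb E\sum_x|D_t(x)-\pi_b(x)|=0 .$$

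As $\theta\to\infty$, we have $b\to\infty$ and recover $D(0)=D(1)=1/2$. For each finite $b$, the tail is $\ln\pi_b(x)\sim-b^2x^3/6$.

*Proof of Theorem 2.* By detailed balance, $\pi_b$ is stationary for (1) when $\theta/K$ is frozen at $b$. Its second moment $V(b)$ is continuous. Every jump changes the parity of $x$, so $V\ge1/2$.

Stationarity of $x^2$ and $x^4$ gives $4\sum_xx^3\rho(bx)\pi_b(x)=6V-1$. Hence $V\le y^2+3V/(2y\rho(by))$ for all $y>0$. Taking $y=2/\sqrt b$ gives $V\le8/b$ for small $b$. Thus $b^2V(b)$ runs from $0$ to $\infty$, and the largest root exists. Put $K_*=\theta/b$.

For a function $K(\tau)\ge0$, let $x^K$ be the birth–death chain started at 0 with the corresponding rates (2). Put $\mathcal TK(\tau)=(\mathbb E\,x^K(\tau)^2)^{1/2}$. By the usual coupling, this chain is stochastically increasing in $K$ and in its starting point. Therefore $\mathcal T$ is monotone, preserves nondecreasing functions, and satisfies $\mathcal TK_*\le K_*$.

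The iterates $\mathcal T^n0$ increase to a nondecreasing fixed point $K\le K_*$, and the law of $x^K$ solves (1)–(2). Let $K_\infty>0$ be the limit of $K$. Comparison with chains of constant rates gives $D(\cdot,\tau)\to\pi_{\theta/K_\infty}$. Second moments converge, by stochastic domination by $\pi_b$. So $\theta/K_\infty$ is a root not smaller than $b$, and equals $b$. ∎

## 3. The ranking of the strategies

Sections 3–5 prove Theorem 1. Fix $T$ and a small $\tau_0>0$, and put $t_0=\lfloor\tau_0P\rfloor$. Constants $C$ depend only on $\theta$ and $T$. Constants $C_0$ may also depend on $\tau_0$. Note that $N=o(P)$.

If $\nu_t^h$ counts the occurrences of $h$, then $|u_t|\le\nu_t$ and $u_t\equiv\nu_t\pmod 2$. The counts are asymptotically Poisson, and the fraction of odd counts changes by $1/P$ per step. Hence there are $M_4=M_4(T)$ and $K_0=K_0(\tau_0)>0$ such that, with probability tending to 1, $u_t$ and its lattice neighbours lie in
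$$\mathcal U=\{u\in\mathbb Z^P:\langle u^4\rangle\le M_4,\ \|u\|\ge K_0\}$$
for all $t_0\le t\le TP$. We have $|\mathcal U|\le e^{CP}$.

For $u\ne0$ put $K=\|u\|$ and $\gamma=u/K$. Define the normalized score of a strategy and the deficit of a set by
$$z_a=\sqrt N\langle a\gamma\rangle,\qquad d(J,u)=\frac1N\sum_{a\in J}(\theta-z_a)_+ .$$

Let $\tilde{\mathbb E}$ refer to the *tilted law*, under which the entries $a^h$ are independent with means $\tanh(\theta\gamma^h/\sqrt N)$. Put
$$m=\sqrt N\tanh(\theta\gamma/\sqrt N),\qquad Y_J=X_J-q_Jm .$$
Uniformly on $\mathcal U$, $\langle|m-\theta\gamma|\rangle\to0$ and $\|m\|\to\theta$. Under the tilted law $Y_J^h$ is centred and sub-Gaussian with variance proxy $q_J$, that is, $\tilde{\mathbb E}e^{\lambda Y_J^h}\le e^{\lambda^2q_J/2}$. Recall that variance proxy 1 implies $\mathbb Ee^{\lambda Y^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$.

The top of the ranking lies at $z=\theta$.

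**Lemma 1.** *For fixed $\eta>0$, the following hold with probability tending to 1.*

*(i) $\|N^{-1/2}\sum_{a\in J}\pm a\|^2\le c_1(1+\theta^2)q_J$ for all $|J|\le N$ and all signs, where $c_1$ is absolute.*

*(ii) If $u\in\mathcal U$ and $J$ consists of one best strategy of each agent, then $d(J,u)\le\eta^2$.*

*(iii) $N^{-1}\sum_a(z_a-\theta-\eta/2)_+\le C$ for all $u\in\mathcal U$.*

*Proof.* (i) One signed set fails with probability at most $2^{P/2}e^{-c_1(1+\theta^2)P/4}$. There are at most $(2es)^N\le e^{(1+\theta^2)P}$ signed sets.

(ii) Tilt one strategy with $\theta'=\theta-\varepsilon$ in place of $\theta$. The likelihood ratio is $\exp\{\alpha(\theta'z_a-\theta'^2/2+o(1))\}$. Under this tilt, $z_a$ has mean $\theta'+o(1)$ and variance at most $1/\alpha$. So $\mathbb P(z_a\ge\theta-2\varepsilon)\ge s^{c-1}$ for some $c=c(\varepsilon,\theta)>0$.

The probability that more than $\varepsilon^2N$ agents own no such strategy is at most $2^N\exp(-\varepsilon^2Ns^c)=o(1/|\mathcal U|)$. By (i) and Cauchy–Schwarz, $\varepsilon^2N$ agents contribute at most $C\varepsilon$ to the deficit. The others contribute at most $2\varepsilon$. Take $\varepsilon$ small.

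(iii) Since $\mathbb Ee^{\theta\alpha z_a}\le e^{\theta^2\alpha/2}$,
$$\mathbb E\exp\Big\{\theta\alpha\sum_a(z_a-\theta-\eta/2)_+\Big\}\le(1+1/s)^{Ns}\le e^N.$$
Apply Markov's inequality and sum over $\mathcal U$. ∎

Part (i) also gives
$$|d(J,u)-d(J,u')|\le C\|\gamma-\gamma'\|\qquad(|J|\le N).\tag{3}$$

Put $\varphi_t=I(u_t;\mathbf a)/P$. One step reveals an independent history and one sign, so
$$\varphi_0=0,\qquad\varphi_{t+1}\le\varphi_t+1/P.\tag{4}$$

Fix $n$ and $\Lambda$. A *test* assigns a vector $W$ to each $u$ and to each member $(J^1,\dots,J^n)$ of some family of tuples with $|J^l|\le\Lambda N$. The coordinate $W^h$ must be a function of the entries $a^h$, $a\in\bigcup_lJ^l$, with $\tilde{\mathbb E}e^{W^h}\le1$. Its *excess* is
$$\Delta(u)=\max_{J^1,\dots,J^n}\Big(\langle W\rangle-\theta\,d\big(\textstyle\bigcup_lJ^l,u\big)\Big)_+,\qquad\Delta(0)=0 .$$
The next lemma says that, if $\varphi_t$ is small, *every* family of strategies near the top behaves like a sample from the tilted law.

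**Lemma 2.** *Uniformly over tests, $u$ and $t$,*
$$\mathbb Ee^{P\Delta(u)}\le e^{2^nN+o(P)},\qquad\mathbb E\Delta(u_t)\le\varphi_t+o(1).$$

*Proof.* Fix a tuple with union $J$. Then $-\theta Pd(J,u)\le\theta\alpha\sum_{a\in J}(z_a-\theta)$, and
$$\mathbb E\,e^{P\langle W\rangle+\theta\alpha\sum_Jz_a}=\prod_h\Big[\cosh(\theta\gamma^h/\sqrt N)^{|J|}\,\tilde{\mathbb E}e^{W^h}\Big]\le e^{\theta^2\alpha|J|/2}.$$
So the tuple contributes at most $e^{-\theta^2\alpha|J|/2}=s^{-|J|}e^{o(P)}$. At most $2^{n|J|}$ tuples have union $J$, and $\sum_J(2^n/s)^{|J|}\le e^{2^nN}$. This proves the first bound.

The second follows from the entropy inequality
$$\mathbb Ef(u_t,\mathbf a)\le I(u_t;\mathbf a)+\ln\mathbb Ee^{f(u_t,\mathbf a')},$$
where $\mathbf a'$ is an independent copy of $\mathbf a$. ∎

## 4. The choice of the active strategy

Let $G_t\in\mathcal F_t$ be the event that Lemma 1 holds and that $u_{t'}$ and its neighbours lie in $\mathcal U$ for $t_0\le t'\le t$. Define
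$$r_t=\frac1N\#\{a:z_a(u_t)>\theta+2\eta\},\qquad q(t,t')=\frac{|J_t\cap J_{t'}|}N,$$
setting them to zero outside $G_t$ and $G_{\max(t,t')}$ respectively.

**Lemma 3.** *For small $\eta$ and $t_0\le t<t_1\le TP$,*
$$\frac1P\sum_{t'=t_0}^{t_1-1}\mathbb Er_{t'}\le C\Big(\sqrt{\tau_0}+\eta+\frac1P\sum_{t'=t_0}^{t_1-1}\varphi_{t'}\Big)+o(1),$$
$$\frac1P\sum_{t'=t}^{t_1-1}\mathbb E[q(t,t')-r_t]\le C\Big(\eta+\frac1P\sum_{t'=t}^{t_1-1}\varphi_{t'}\Big)+o(1).$$

*Proof.* Let $\chi(y)=0$ for $y\le0$ and $\chi'(y)=\min(1,y/(\eta K_0))$ for $y\ge0$. Give each strategy a level $\ell_a\in\{\theta-2\eta,\theta+\eta,+\infty\}$. For $0<v<1$ put
$$\Psi=\frac1N\sum_a\chi\big(K(z_a-\ell_a)\big),\qquad A(v)=\{a:\chi'(K(z_a-\ell_a))>v\},\qquad w=\int_0^1q_{A(v)}\,dv .$$
Suppose that at most $\Lambda N$ strategies exceed their levels, both at the current state and at each neighbour.

In one step, $Kz_a$ changes by $\pm\sqrt N/P$, with conditional mean $-\sqrt N\langle aS\rangle/P$. Also $K^2$ changes by $(1-2u^hS^h)/P$. So the change of $K$ has second moment at most $C_0/P^2$ and mean $(\frac1{2K}-\langle\gamma S\rangle+o(1))/P$. By Taylor's formula, $P$ times the mean increment of $\Psi$ is at most
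$$\int_0^1\Big[-\langle Y_AS\rangle-\frac{\theta q_A}{2K}+2\eta q_A\Big(1+\frac1{2K}\Big)\Big]dv+O\Big(\frac{\Lambda}{\eta K_0\alpha}\Big)+o(1),\tag{5}$$
where $A=A(v)$.

For $|A|\le\Lambda N$, $|J|=N$ and $\lambda=\theta/(2K)$, we claim that
$$W=-\lambda Y_A\operatorname{sign}X_J-\lambda^2q_A/2$$
is a test. First integrate out $Y_{A\setminus J}$, which is independent of the entries of $J$. Then use
$$Y_{A\cap J}\operatorname{sign}X_J\ge Y_{A\cap J}\operatorname{sign}(X_J-Y_{A\cap J}),$$
in which the last sign is independent of $Y_{A\cap J}$. The two sub-Gaussian bounds multiply to $e^{\lambda^2q_A/2}$, proving the claim. Taking for $J$ the active set gives
$$-\langle Y_AS\rangle\le\frac{\theta q_A}{4K}+\frac{2K}\theta\big(\Delta(u)+\theta\,d(A\cup J,u)\big).\tag{6}$$

We make two choices of levels.

1. From time $t_0$, take every $\ell_a=\theta+\eta$. Lemma 1(iii) gives $\Lambda=C/\eta$ and initially $\Psi\le C\|u_{t_0}\|$, whose mean is at most $C\sqrt{\tau_0}$. Here $r_{t'}\le w_{t'}$.
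2. From time $t$, take $\ell_a=\theta-2\eta$ for those $a\in J_t$ with $z_a(u_t)\le\theta+2\eta$, and $\ell_a=\infty$ otherwise. Then $\Lambda=1$ and initially $\Psi\le C\eta$. By Lemma 1(ii), at most $\eta N$ active strategies have $z_a<\theta-\eta$. Hence $q(t,t')\le r_t+w_{t'}+\eta$.

In both cases $d(A\cup J,u)\le3\eta$ and $K\le C$. For small $\eta$, the expression (5) is therefore at most $-w/C+C(\Delta+\eta)+o(1)$. Sum up to time $t_1$, stopping if $G_{t'}$ fails. Now use $\Psi\ge0$ and Lemma 2. ∎

Consider a block of $k=\lfloor\delta P\rfloor$ steps inside $[t_0,TP]$. Hats denote values at its start, and its steps are numbered $0,\dots,k-1$. Fix $\kappa\in(0,1)$. Using the tilt of $\hat u$ and any $|J|=N$, put
$$\psi=(1-\kappa)\,\tilde{\mathbb E}\operatorname{sign}X_J,\qquad\xi_t=\frac{S_t-\psi}{\sqrt{1-\psi^2}},$$
with $\psi=0$ if $\hat u\notin\mathcal U$. Thus $\xi_t^2\le4/\kappa$.

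**Lemma 4.** *For fixed $n$, uniformly over deterministic weights $c_t\ge0$ with sum $L$,*
$$\mathbb E\Big\langle1\wedge\Big(\sum_tc_t\xi_t\Big)^2\Big\rangle\le3\hat\varphi+3\sum_{t,t'}c_tc_{t'}\mathbb Eq(t,t')+CL^2\Big(\kappa+\frac1{\kappa n}\Big)+C_0n(\eta+\sqrt\delta)+o(1).$$

*Proof.* For sets $J^1,\dots,J^n$ of size $N$, let $\bar\xi$ be the average of the vectors $(\operatorname{sign}X_{J^l}-\psi)/\sqrt{1-\psi^2}$. Let $\bar q=n^{-2}\sum_{l,l'}q_{J^l\cap J^{l'}}$.

If a symmetric function of $N$ i.i.d. variables is evaluated on two samples sharing $qN$ variables, the correlation is at most $q$. This follows from Hoeffding's orthogonal decomposition [14]. Hence $\tilde{\mathbb E}\bar\xi^2\le\bar q+\kappa$, and
$$W=\ln(1+L^2\bar\xi^2)-L^2(\bar q+\kappa)$$
is a test.

Apply it at $\hat u$ to the active sets at $n$ independent times with law $c_t/L$. By (3), their union has expected deficit at most $C_0n(\eta+\sqrt\delta)$ on the good event. The sampling error $\sum_tc_t\xi_t-L\bar\xi$ has mean square at most $4L^2/(\kappa n)$. The terms $l=l'$ add $1/n$ to $\bar q$. Conclude by Lemma 2 and the inequality $1\wedge(x+y)^2\le3\ln(1+x^2)+2y^2$. ∎

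## 5. The information in the virtual points

The scores record the outcomes of a block but forget their order. The next lemma turns this into a bound on the information gained. Its counting of orderings resembles Radhakrishnan's entropy proof of Brégman's theorem [15].

**Lemma 5.** *Put $V_t=\sum_{t'\le t}\xi_{t'}/(k-t')$. For $0<\varepsilon\le1/2$, the increase of $I(u;\mathbf a)$ over the block is at most*
$$2\ln(2/\varepsilon)\sum_{t<k}\mathbb E\langle1\wedge V_t^2\rangle+2\varepsilon k+2(1+\ln k)/\kappa .$$

*Proof.* Fix $\zeta\in[1,2]$. The record of step $t$ is
$$\omega_t=\big(h_t,\ S_t^{h_t},\ 1\{|V_t^{h_t}|>\zeta\}\big).$$
We call its last entry the flag. Let $\Sigma$ be the multiset of the $k$ records. Together with $\hat u$, it determines the final state.

Put $p(h,y)=(1+y\psi^h)/2$ for $y=\pm1$, and define a law on records by
$$\mu(h,y,0)=(1-\varepsilon)\,p(h,y)/P,\qquad\mu(h,y,1)=\varepsilon/(2P).$$
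Let $\mu_k$ be the law of the multiset of $k$ independent samples from $\mu$. It depends only on $\hat u$. By the chain rule and convexity, the increase of information is at most the expected relative entropy of the law of $\Sigma$ given $\hat{\mathcal F}$ with respect to $\mu_k$.

Condition on $\hat{\mathcal F}$. Then $S_t$ is a function of $h_0,\dots,h_{t-1}$, and $\omega$ takes $P^k$ equally likely values. So $\Sigma$ has probability $\mathcal N/P^k$, where $\mathcal N$ counts those of its orderings that can occur.

We guess the order from $\Sigma$ as follows. At step $t$, pick one of the remaining records with probability proportional to
$$g_t(h,y,0)=\frac{1\{y=S_t^h\}}{p(h,y)},\qquad g_t(h,y,1)=1,$$
stopping if all weights vanish. Let $F$ be the product of the factorials of the multiplicities in $\Sigma$. The true order is guessed with probability
$$F\prod_t\frac{g_t(\omega_t)}{Z_t},\qquad Z_t=\sum_{t'\ge t}g_t(\omega_{t'}).$$
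These probabilities sum to at most 1 over the $\mathcal N$ orderings. By Jensen's inequality, their mean logarithm is at most $-\ln\mathcal N$. Since $\mu_k(\Sigma)=(k!/F)\prod_t\mu(\omega_t)$, the relative entropy is at most
$$\sum_t\mathbb E\ln\frac{Z_t}{k-t}-\sum_t\mathbb E\ln\big(Pg_t(\omega_t)\mu(\omega_t)\big).\tag{7}$$

The argument of the last logarithm is $1-\varepsilon$ or $\varepsilon/2$, according to the flag. So the second term of (7), with its sign, is at most $2\varepsilon k+\ln(2/\varepsilon)\sum_t\mathbb E\langle1\wedge V_t^2\rangle$.

For an unflagged record with $t'\ge t$, checking the two possible signs gives $g_t(\omega_{t'})-1=(\xi_t\xi_{t'})^{h_{t'}}$. Use $\ln x\le x-1$ and average over $h_{t'}$. The first term of (7) is then at most
$$\sum_t\mathbb E\langle\xi_tV_t1\{|V_t|\le\zeta\}\rangle.$$

Now average over $\zeta\in[1,2]$. This turns $V1\{|V|\le\zeta\}$ into $G'(V)$, where $G(0)=0$, $G''\le1$ and $G(V)\le\frac76(1\wedge V^2)$. Since $\xi_t=(k-t)(V_t-V_{t-1})$ with $V_{-1}=0$, Taylor's formula and summation by parts give
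$$\sum_t\xi_tG'(V_t)\le\sum_tG(V_t)+\sum_t\frac{\xi_t^2}{2(k-t)}.$$
The lemma follows because $7/6\le\ln(2/\varepsilon)$. ∎

*Proof of Theorem 1.* (a) Apply Lemma 4 to each $V_t$ and sum over the block. The squared total weights sum to at most $2k$. The overlap terms sum to at most
$$6\sum_{t\le t'}\frac{\mathbb Eq(t,t')}{k-t}.$$
When $k-t\ge\sqrt\eta P$, bound the sum over $t'$ by Lemma 3 and (4). Otherwise use $q\le1$. We obtain
$$\frac1k\sum_t\mathbb E\langle1\wedge V_t^2\rangle\le C\hat\varphi+\frac6k\sum_t\mathbb Er_t+C\Big(\kappa+\frac1{\kappa n}+\frac{\sqrt\eta}\delta\Big)+C_0n(\eta+\sqrt\delta)+o(1).$$
Choose $\kappa,n,\delta,\eta$, in this order, so that the error terms total at most $\tau_0$ and $\delta,\eta\le\tau_0$.

Put $f_j=\varphi_{t_0+jk}$ and $y_j=\sqrt{\tau_0}+\delta\sum_{i<j}f_i$. Sum Lemma 5 over the blocks and use the first bound of Lemma 3. Eventually, for all $\varepsilon\in(0,1/2]$,
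$$f_j\le Cy_j\ln(2/\varepsilon)+C\varepsilon,$$
where $C$ does not depend on $\tau_0$. While $y_j\le1/2$, take $\varepsilon=y_j$. Then $f_j\le Cy_j\ln(2/y_j)$, and so
$$\ln(2/y_{j+1})\ge(1-C\delta)\ln(2/y_j).$$
For small $\tau_0$, induction gives $y_j\le2\tau_0^{\,c}$ up to time $TP$, with $c=c(\theta,T)>0$. Use (4) for the remaining times and let $\tau_0\to0$. Thus $\sup_{t\le TP}\varphi_t\to0$.

(c) Let $g(v,y)$ be bounded by 1, or let $g=y^2$. For small $\lambda$ and $|J|=N$, the sub-Gaussian bounds show that
$$W=\pm\lambda\big(g(u,X_J)-\tilde{\mathbb E}g(u,X_J)\big)-C\lambda^2(1+m^2)$$
are tests. By Lemmas 1 and 2,
$$\mathbb E\,1_{G_t}\big|\langle g(u_t,X_{J_t})\rangle-\langle\tilde{\mathbb E}g\rangle\big|\le C\lambda+(2\varphi_t+\theta\eta^2+o(1))/\lambda .$$
Letting $\eta\to0$ and then $\lambda\to0$ shows that the left side tends to zero, uniformly in $t_0\le t\le TP$. Under the tilted law, $X_J^h-\theta u^h/K$ is asymptotically standard normal for each fixed value of $u^h$, and $\langle\tilde{\mathbb E}X_J^2\rangle\to1+\theta^2$. This gives (c) once (b) is known.

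(b) For $u^h\ne0$, an occurrence of $h$ increases $|u^h|$ exactly when $u^hX^h_{J_t}<0$. By the last estimate, $P$ times the mean increment of $D_t(x)$ equals the right side of (1)–(2), up to an error vanishing in $L^1$. The increments are at most $1/P$. So the martingale part vanishes and the paths $\tau\mapsto D_{\lfloor\tau P\rfloor}$ are tight. The fourth-moment bound lets $K$ pass to the limit. As $\tau_0$ is arbitrary, every limit solves (1)–(2), and uniqueness finishes the proof. ∎

## 6. The low $\alpha$ phase

The bound on $\varphi_t$ deteriorates with time, so Theorem 3 needs estimates valid for every score vector.

In this section $\theta$ is large, $C,c>0$ are absolute constants, and $C_\theta$ may depend on $\theta$. The symbol $o(1)$ refers to the successive limits
$$N\to\infty,\quad T\to\infty,\quad s\to\infty,\quad\eta\to0,\quad\delta\to0,\quad n\to\infty,\quad L\to\infty .$$
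Write $\operatorname{Av}f=(TP)^{-1}\sum_{t<TP}\mathbb Ef_t$. Time is cut into blocks of $\lfloor\delta P\rfloor$ steps, and hats refer to the start of the current block. Since $|u_t|\le\nu_t$, we may discard the times $t<P$ and events whose probability vanishes as $N\to\infty$. So we may assume that $K\ge K_0=1/2$, that $\|u_t-\hat u\|\le2\sqrt\delta$, and that $\langle u_t^4\rangle$ is bounded for fixed $T$.

### 6.1 Uniform estimates

We have $\sum_{u\in\mathbb Z^P}e^{-P(\langle|u|\rangle+1)}\le0.8^P$. The exponential moments in Section 3 therefore give
$$\Delta(u)\le K+1,\qquad\frac1N\sum_a(z_a-\theta-\eta/2)_+\le K+1\tag{8}$$
simultaneously for all $u\ne0$ and any finitely many tests. This holds with probability tending to 1 once $s$ exceeds a bound independent of $T$.

The same is true of Lemma 1(i), and of Lemma 1(ii) along the trajectory. For (ii), round $\gamma/\varepsilon$ to an integer vector. There are at most $e^{C(\varepsilon)P}$ outcomes, the original proof applies to them, and (3) controls the rounding error.

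The Chernoff bound $\mathbb P(\|X_J\|^2\ge y)\le e^{-P(y-1-\ln y)/2}$, valid for $y>1$, gives $\|X_J\|^2\le\theta^2+C\theta$ for all $s^N$ possible active sets. Since $\langle X_{J_t}\gamma\rangle\ge\theta-\eta^2$, it follows that $\|X_{J_t}-\theta\gamma\|^2\le C\theta$. Hence
$$\langle u_t^2\,1\{u_tS_t<0\}\rangle\le CK^2/\theta.\tag{9}$$
So $P$ times the mean increment of $\langle|u|^3\rangle$ is at most $-2K^2+3K+1$, which gives $\operatorname{Av}K^2\le C$.

Let $\beta$ be $\theta/\min(\hat K,2)$, rounded up to a multiple of $\delta$, and take $\beta=\theta$ in blocks starting before time $P$. Let $\bar S$ be the block average of $S_t$. Define
$$R=\bar S-\rho(\beta\hat u),\qquad\mathcal R=\operatorname{Av}\|\hat uR\|^2,\qquad B=\operatorname{Av}\big[\hat K^21\{\hat K>2\}\big].$$
We shall prove that $\mathcal R=o(1)$.

### 6.2 Strategies that return

Mark $n-1$ independent uniform times in each block. Use the potential $\Psi$ of Lemma 3, with $\ell_a=\theta-2\eta$ if $a$ was active at an earlier marked time of the current block, and $\ell_a=\theta+\eta$ otherwise. Put
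$$Q=\operatorname{Av}\big[w\,1\{\hat K\le2\}\big].$$

In a block with $\hat K\le2$, take $n$ independent uniform times $t_l$, and put $J^l=J_{t_l}$ and $S^l=S_{t_l}$. Let $A^l$ be the set $A(v_l)$ at time $t_l$, where $v_l$ is uniform and the other $n-1$ times serve as marks. Replace $A^l$ by the empty set if $|A^l|>N$.

Let $H$ consist of the strategies that lie in some $A^l$ or in at least two of the $J^l$. Put $q_l=q_{J^l\cap H}$. At most $N(w_{t_l}+\eta)$ members of $J^l$ belong to an earlier $J^{l'}$. A repeated strategy has at most twice as many appearances as repetitions. So the mean of $q_l1\{\hat K\le2\}$, over samples and blocks, is at most $3Q+o(1)$.

By (3), the union of all these sets has deficit at most $C_\theta n(\eta+\sqrt\delta)$ at $\hat u$. By (8), each test below therefore satisfies $\langle W\rangle\le4$. In this subsection the tilt and the vectors $Y_J$ are those of $\hat u$.

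For a fixed tuple, the signs $S^l$ are independent under the tilted law given the entries of $H$. Let $\psi_l$ be their conditional means. We use four tests:
$$\frac{Y_J^2}{4q_J}-1,\qquad\frac1{4n}\Big(\sum_l(S^l-\psi_l)\Big)^2-1,\qquad-\sum_l\Big[\frac{Y_{A^l}(S^l-\psi_l)}{\sqrt n}+\frac{Y_{A^l}^2}{2n}\Big],$$
$$\sum_l\Big[\tfrac18Y_{J^l\setminus H}^2\,1\{|Y_{J^l\setminus H}|>L\}-\varepsilon_L\Big],$$
where the sub-Gaussian tail allows $\varepsilon_L\to0$ as $L\to\infty$. They give
$$\|Y_J\|^2\le Cq_J\ \ (J=A^l,\ J^l\cap H),\qquad\Big\|\frac1n\sum_l(S^l-\psi_l)\Big\|^2\le\frac Cn,\tag{10}$$
$$-\frac1n\sum_l\langle Y_{A^l}(S^l-\psi_l)\rangle\le\frac C{\sqrt n},\qquad\frac1n\sum_l\big\langle Y_{J^l\setminus H}^21\{|Y_{J^l\setminus H}|>L\}\big\rangle=o(1).\tag{11}$$

On histories with $|\hat u|\le L$,
$$(1+\theta|\hat u|)\,|\psi_l-\rho(\beta\hat u)|\le C\big(|Y_{J^l\cap H}|+q_l\big)+o(1).\tag{12}$$
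There are three cases.

* If $\hat u\neq0$ and $|Y_{J^l\cap H}|\ge\theta|\hat u|/4$, the bound is trivial.
* Otherwise, if $q_l\le1/2$, the central limit theorem gives $\psi_l=\rho\big((\theta\hat u/\hat K+Y_{J^l\cap H})/\sqrt{1-q_l}\big)+o(1)$. Apply the mean value theorem.
* Otherwise $q_l>1/2$, and the sub-Gaussian tail bounds the left side by $C$.

The histories with $|\hat u|>L$ form a fraction at most $4/L^2$. On them, $S^l\hat u<0$ forces $|Y_{J^l}|\ge|m|\ge\theta|\hat u|/4$. The last inequality can fail only where $|\hat u|\ge c\sqrt N/\theta$, which is negligible by the fourth-moment bound. Thus
$$\theta^2\hat u^21\{S^l\hat u<0\}\le CY_{J^l\cap H}^2+CY_{J^l\setminus H}^21\{|Y_{J^l\setminus H}|>L\}.$$
Since $\bar S$ is the mean of $S^l$ over the sample, Jensen's inequality and (10)–(12) give
$$\operatorname{Av}\big[1\{\hat K\le2\}\,\|(1+\theta|\hat u|)R\|^2\big]\le CQ+o(1).$$
Using (9) on the other blocks, we conclude that
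$$\mathcal R\le CQ/\theta^2+CB/\theta+o(1),\qquad\operatorname{Av}\|R\|^2\le C(Q+B)+o(1).\tag{13}$$

### 6.3 Comparison with a birth–death chain

Let $\tilde\rho:\mathbb Z\to[-1,1]$ be odd and nondecreasing, with $\tilde\rho(1)\ge5/6$. It may change from block to block. Let $\mathcal L$ generate the chain that jumps at rate 1, going right from $v$ with probability $p(v)=(1-\tilde\rho(v))/2$ and left otherwise.

Given a block start $t_1$ and a function $f$, put $f_{t_1}=f$ and $f_t=(1+\mathcal L/P)f_{t+1}$. With $\nabla f(v)=\frac12(f(v+1)-f(v-1))$, Doob's decomposition reads
$$f(u_{t_1})=f_0(0)+M-\Pi,\qquad\Pi=\frac1P\sum_{t<t_1}\nabla f_{t+1}(u_t)\big(S_t-\tilde\rho(u_t)\big).\tag{14}$$
Here $M$ is the final value of a vector martingale $M_t$. For the functions used below, $\langle M\rangle\to0$ as $N\to\infty$.

The differences $f'(v)=f(v+1)-f(v)$ satisfy
$$(\mathcal Lf)'(v)=p(v+1)f'(v+1)+(1-p(v))f'(v-1)-(1+p(v)-p(v+1))f'(v).$$
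Put $j=\min(|v|,|v+1|)$ and let $i\in\{0,1\}$. The right side is nonpositive for $f'=(j+1)^i$, and at most $-f'/4$ for $f'=2^j$. The recursion for $f_t'$ has nonnegative coefficients. So if $|f'|\le(j+1)^i$ and $\sigma=(t_1-t)/P$, then
$$|f_t'(v)|\le\Gamma_i(\sigma,j):=\min\{(j+1)^i,2^je^{-\sigma/4}\},\qquad\int_0^\infty\Gamma_i\,d\sigma\le C(j+1)^{i+1}.\tag{15}$$

We may freeze $u_t$ and $f_{t+1}$ in $\Pi$ at the start of each block. If a history occurs $\nu$ times in the block, its summands change by at most $C\Gamma_i(\sigma,|\hat u|+\nu+2)(\delta+1\{\nu\ge1\})$. Moreover
$$\operatorname{Av}\big\langle(3+|\hat u|+\nu)^2(\delta+1\{\nu\ge1\})\big\rangle\le C\delta .$$
By (15), freezing thus changes $\langle\Pi\rangle$ by $o(1)$ on average over $t_1$.

For $i=0$, the kernel $\Gamma_0(\sigma,j)/(j+1)$ is nonincreasing in $\sigma$ and has bounded integral. Let $j$ depend arbitrarily on the source block. The adjoint of the resulting operator is dominated by the Hardy–Littlewood maximal operator, so it is bounded on $\ell^2$. Apply this for each history, to both the frozen sum and the freezing error. It gives
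$$\operatorname{Av}\|\Pi\|^2\le C\operatorname{Av}\|(1+|\hat u|)(\bar S-\tilde\rho(\hat u))\|^2+o(1).\tag{16}$$

**Large asymmetries.** Let $U=\langle(|\hat u|-1)_+^2\rangle$, and let $\varepsilon_1$ be a small absolute constant. Apply (14) with $f=(|v|-1)_+^2$ and $\tilde\rho=(1-2\varepsilon_1)\operatorname{sign}$. Each $f_t$ is even and nondecreasing in $|v|$, and $f_0(0)\le C\varepsilon_1$ by comparison with the stationary chain. For large $\theta$ we have $\rho(\beta)\ge1-\varepsilon_1$, so
$$-\nabla f_t(\hat u)\big(\bar S-\tilde\rho(\hat u)\big)\le|\nabla f_t(\hat u)|\,(|R|-\varepsilon_1)_+\le|\nabla f_t(\hat u)|\,R^2/\varepsilon_1 .$$
Since $\nabla f_t(0)=0$, (15) gives
$$\operatorname{Av}(U-C\varepsilon_1)_+\le C\mathcal R/\varepsilon_1+o(1).\tag{17}$$
As $\hat K\le1+\sqrt U$, this implies $B\le C\mathcal R+o(1)$. For large $\theta$, (13) becomes
$$\mathcal R+B\le CQ/\theta^2+o(1),\qquad\operatorname{Av}\|R\|^2\le CQ+o(1).\tag{18}$$

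**The nonlinear part of the force.** Let $g(v)=\rho(\beta)v-\rho(\beta v)$. It is odd and 1-Lipschitz, and $|g|\le(|v|-1)_+$. Apply (14) to $g$, taking in each earlier block $\tilde\rho(v)=\rho(\beta v)$ with that block's $\beta$. For fixed $T$ and $\delta$ there are finitely many target times and possible sequences $\beta$. We treat each sequence as deterministic and then select the realized one. By oddness, (16) and (18),
$$g(\hat u)=M-\Pi,\qquad\operatorname{Av}\|\Pi\|^2\le CQ+o(1).\tag{19}$$

Let $\varepsilon_0$ be a small absolute constant. We claim that, with probability tending to 1 as $N\to\infty$, the bound $\|M\|\le\varepsilon_0$ implies
$$\langle X_AM\rangle\le C\theta\varepsilon_0q_A+o(1)\qquad\text{for all }|A|\le N.\tag{20}$$

The increments of $M_t^h$ have the form $d_t^h(1\{h=h_t\}-1/P)$ with $|d_t^h|\le1$. By Doob's inequality, the three quantities
$$\|M_t\|^2,\qquad \frac1P\sum_{t'<t}\langle d_{t'}^2\rangle,\qquad \frac1P\sum_{t'<t}(d_{t'}^{h_{t'}})^2$$
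agree, uniformly in $t$, up to errors vanishing in probability as $N\to\infty$. So $\|M\|\le\varepsilon_0$ implies $\|M_t\|\le2\varepsilon_0$ throughout. Stop the martingale if this bound fails.

By Lemma 1(i), fewer than $N$ strategies have $\sqrt N\langle aM_t\rangle>\ell:=C\theta\varepsilon_0$ at any one time. Expand
$$\frac1N\sum_a\chi\big(\sqrt N\langle aM_t\rangle-\ell\big)$$
step by step from its initial value 0. The first-order terms form a martingale of variance at most $C_\theta T/P$. When $\|M\|\le\varepsilon_0$, the second-order terms total at most $C/(\eta\alpha)$. Since $\chi(y)\ge y-\eta$, this proves (20).

### 6.4 Proof of Theorem 3

Call a block good if $\hat K\le2$ and $\|M\|\le\varepsilon_0$. We have $\|M\|\le\sqrt U+\|\Pi\|$. Take $\varepsilon_1$ small in terms of $\varepsilon_0$. Then (17)–(19) give
$$\operatorname{Av}\big[K^2\,1\{\text{block not good}\}\big]\le CQ+o(1).\tag{21}$$

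Consider the drift (5) of the potential of Section 6.2. By (8), we may take $\Lambda=n+C(K+1)/\eta$, so the remainders average to $o(1)$. Each mark raises $\Psi$ by at most $3\eta K$, and resetting the levels at the end of a block lowers it. These changes also contribute at most $o(1)$.

By (6) and (8), the integrand in (5) is always at most
$$-\frac{\theta q_A}{8K}+\frac{CK^2}\theta .$$
Indeed, its last term is at most $4\eta q_A$. This is at most $\theta q_A/(8K)$ if $K\le\theta/(32\eta)$, and at most $CK\le CK^2/\theta$ otherwise. We use this bound on the blocks that are not good. We also use it on good blocks when $q_A>1$, where it is at most $-c\theta q_A$.

On a good block with $q_A\le1$, we compute the mean of the integrand from the samples $(t_l,A^l)$. Changing the tilt from $u_{t_l}$ to $\hat u$ costs $o(1)$. By (10)–(12), the average over $l$ of $-\langle Y_{A^l}S^l\rangle$ is at most that of
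$$-\rho(\beta)\langle Y_{A^l}\hat u\rangle+\langle Y_{A^l}\,g(\hat u)\rangle+C\sqrt{q_{A^l}q_l}+o(1).$$
The first term is at most $2d(A^l,\hat u)+o(1)=o(1)$. By (10), (19) and (20), the second is at most
$$C\theta\varepsilon_0q_{A^l}+C\sqrt{q_{A^l}}\,\|\Pi\|+o(1).$$
Fix $\varepsilon_0$ so that $C\varepsilon_0\le1/12$ here. As $K\le3$, the mean integrand is at most the mean of
$$-c\theta q_{A^l}+\frac C\theta\big(q_l+\|\Pi\|^2\big)+o(1).$$

Now sum over time and use $\Psi\ge0$, (19) and (21). We obtain
$$c\theta Q\le CQ/\theta+o(1).$$
For large $\theta$ this gives $Q=o(1)$. By (18), $\mathcal R=o(1)$.

Finally apply (14) with $\tilde\rho(v)=\rho(bv)$. For large $\theta$, $K_*=\theta/b$ lies in $[2^{-1/2},1]$. Let $f$ be even, with $|f'|\le2(j+1)$. Then $f_0(0)\to\sum_xf(x)\pi_b(x)$ as $t_1/P\to\infty$. By (15),
$$\operatorname{Av}\Big|\langle f(\hat u)\rangle-\sum_xf(x)\pi_b(x)\Big|\le C\operatorname{Av}\langle\hat u^2|R|\rangle+C\operatorname{Av}\big\langle\hat u^2|\rho(\beta\hat u)-\rho(b\hat u)|\big\rangle+o(1).$$
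The first term on the right is at most $C\sqrt{\mathcal R}=o(1)$. The second is at most $Ce^{-c\theta^2}\operatorname{Av}|\hat K^2-K_*^2|+o(1)$.

Taking $f=v^2$ gives $\operatorname{Av}|\hat K^2-K_*^2|=o(1)$ for large $\theta$. Taking $f=1\{|v|=x\}$ then gives $\operatorname{Av}|D_t(x)-\pi_b(x)|=o(1)$ for each $x$. The bound $\operatorname{Av}K^2\le C$ allows summation over $x$. ∎

## 7. Conclusions

For random histories, many strategies and $\alpha$ proportional to $\ln s$, the master equation of D'Hulst and Rodgers closes on times of order $P$, with
$$p^+(x)=\Phi\Big(-\frac xK\sqrt{\frac{2\ln s}\alpha}\Big)\qquad(x\ge1).$$
In this limit the agents' strategies behave as independent draws from the ranking, as crowd theory assumes. The dependence observed for $s=2$ in [10] disappears as $s$ grows.

We have shown that the long-time limit can be taken before $s\to\infty$ only when $\alpha/\ln s$ is small. We have not shown that the root in Theorem 2 is unique for every $\theta$. The proofs give no exact formula at fixed $s$ and do not locate the transition. They also use the independence of the histories in an essential way, so the game whose histories are its own past outcomes remains open.
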